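# The Hardness of Optimal Active Learning in Multilayer Perceptrons

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much of the gain promised by Fisher-information-based active learning can be obtained in polynomial time. For a three-layer perceptron with $d$ parameters and no redundant units, the criterion $\mathrm{Tr}[IJ^{-1}]$ equals $d$ under passive learning and is never less than 1. We prove that its minimum cannot be approximated within $d^{1-\varepsilon}$ in the worst case unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds for a standard normal environment and networks with $H$ hidden units and weights bounded by $H$. Under the same assumption, every polynomial-time method has criterion at least $H^{1-\varepsilon}$ on infinitely many networks for which a normal mixture attains $H^{\varepsilon}$. The same gap holds for the local minimax error of sequential methods at large polynomial sample sizes.

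## 1 INTRODUCTION

A learner that chooses its own inputs can be more accurate than one that receives them from the environment. Fukumizu (1996a) draws the inputs of a multilayer perceptron (MLP) from a distribution that minimizes a criterion built from two Fisher information matrices. MacKay (1992) and Cohn (1994) select single inputs by related criteria.

Fukumizu removes one obstacle to this approach, the singularity of the information matrix, by eliminating redundant hidden units. The minimization itself is left to steepest descent, over normal mixtures in his experiments. It is natural to ask how much a better optimizer or a richer family of distributions could achieve.

We show that in the worst case they achieve almost nothing, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For every polynomial-time method there are networks on which optimal inputs reduce the error by a factor of nearly $d$, while the method gains only an arbitrarily small power of $d$. These networks have no redundant units, and their environment is standard normal.

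## 2 OPTIMAL TRAINING DISTRIBUTIONS

### 2.1 THE CRITERION

We consider networks with $L$ inputs, $H$ hidden units and one output:

$$f(x;\theta)=\sum_{j=1}^H w_j\,s(t_j)+\eta,\qquad t_j=u_j\cdot x+\zeta_j,\qquad s(t)=\frac1{1+e^{-t}}.$$

There are $d=H(L+2)+1$ parameters. A query $x\in\mathbf R^L$ returns $f(x;\theta)$ plus independent $N(0,\sigma^2)$ noise. The environmental distribution is always $Q=N(0,I_L)$.

For a training distribution $r$, put

$$I=\int\nabla_\theta f\,\nabla_\theta f^T dQ,\qquad J_r=\int\nabla_\theta f\,\nabla_\theta f^T dr,\qquad \Phi(\theta,r)=\mathrm{Tr}[IJ_r^{-1}].$$

We allow every probability measure $r$ with finite $J_r$, and set $\Phi=\infty$ if $J_r$ is singular. In regular asymptotic theory, $\sigma^2\Phi/N$ is the leading term of the excess squared error after $N$ examples. Step 3 of Fukumizu's algorithm minimizes $\Phi$ over a family of distributions. We write $\Phi^*(\theta)=\inf_r\Phi(\theta,r)$.

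If $r$ has a positive continuous density, $J_r$ is singular exactly when some $u_j=0$, some $w_j=0$, or $(u_j,\zeta_j)=\pm(u_l,\zeta_l)$ for some $j\ne l$ (Fukumizu, 1996a, 1996b). We exclude these cases.

Let $\mathcal T=\{h\cdot\nabla_\theta f: h\in\mathbf R^d\}$, and let $\|\cdot\|_r$ be the norm of $L^2(r)$. For nonsingular $J_r$, the Cauchy–Schwarz inequality gives

$$\Phi(\theta,r)=\int\nabla_\theta f^TJ_r^{-1}\nabla_\theta f\,dQ=\int\max_{0\ne g\in\mathcal T}\frac{g(x)^2}{\|g\|_r^2}\,dQ(x).\tag{1}$$

Since $\mathcal T$ contains the constants,

$$1\le\Phi^*(\theta)\le\Phi(\theta,Q)=d.\tag{2}$$

Passive learning is therefore always within a factor $d$ of the optimum.

### 2.2 REVIEW OF EARLIER RESULTS

The criterion $\Phi$ is now often called the Fisher information ratio (Sourati et al., 2017), and it remains in use for neural networks (Ash et al., 2021). Over an explicit list of candidate inputs, minimizing it is a semidefinite program (Chaudhuri et al., 2015). Choosing exactly $d$ points from a list to minimize a trace criterion is NP-hard to approximate within some constant (Nikolov et al., 2022). That difficulty disappears with more data: a factor $1+\delta$ is attainable efficiently once the budget is of order $d/\delta^2$ (Allen-Zhu et al., 2021).

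Our lower bound concerns the choice of the distribution itself over $\mathbf R^L$. Its factor is nearly linear in $d$, and it involves no restriction on the budget. We know of no earlier inapproximability result for this problem.

The proof borrows several ideas.

- Measuring many quantities in one observation is the principle of weighing designs (Hotelling, 1944).
- Finding a point on many given hyperplanes is hard to approximate within a nearly linear factor (Feige & Reichman, 2006). Section 3.2 adapts linear tests of the kind used there and by Guruswami and Raghavendra (2009).
- Covering all tests by a family of solutions follows Feige and Kilian (1998).
- We estimate partial sums through dyadic blocks (as in Dwork et al., 2010), and bound Gram matrices by Hermite expansion (as in Oymak & Soltanolkotabi, 2020).

The new work is to control the whole information matrix of an MLP under a fixed normal environment, without destroying the hardness.

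## 3 HARDNESS OF THE CRITERION

### 3.1 THE MAIN THEOREM

Fix $0<\varepsilon<1/2$. We call a network *admissible* if

- $L\le H^\varepsilon$, $\eta=0$, and every $w_j=1$;
- the $\zeta_j$ and the entries of the $u_j$ are integer multiples of $H^{-6}$ in $[-H,H]$;
- the $u_j$ are nonzero and pairwise nonparallel.

An admissible network is *favorable* if $\Phi(\theta,r)\le H^\varepsilon$ for some finite normal mixture $r$ such that $J_r^{-1}$ and all the means and covariance matrices have norm at most $H^{40}$.

**Theorem 1** *There is a randomized polynomial-time map from 3SAT formulas to networks such that, with probability at least $0.99$, the network is admissible and:*

*(1) if the formula is satisfiable, the network is favorable;*

*(2) if it is unsatisfiable, $\Phi(\theta,r)\ge H^{1-\varepsilon}$ for every $r$.*

*Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm approximates $\Phi^*$ within a factor $d^{1-\delta}$, for any fixed $\delta>0$.*

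By (2), the exponent 1 is the best possible.

The idea is that the bias $\zeta_j$ can be measured only near the hyperplane $t_j=0$. A large gain requires inputs that lie near many of these hyperplanes at once. We arrange for such inputs to exist exactly when the formula is satisfiable.

Below, $H=2^k$ and $q=\lceil4/\varepsilon\rceil$. The positive constants $c,C$ depend only on $\varepsilon$ and may change from line to line. In the lemmas, $k$ is sufficiently large in terms of $\varepsilon$, and $L\le H$. The Euclidean norm is $|\cdot|$.

### 3.2 A RANDOM LINEAR FORM

We use the hardness of Label Cover (Arora et al., 1998; Raz, 1998). There are a constant $R=R(q)$ and a polynomial-time map from formulas to bipartite graphs $(U,V,E)$, with a function $\pi_{\alpha\beta}:[R]\to[R]$ on each edge $(\alpha,\beta)$, with the following property. If the formula is satisfiable, some labeling $a:U\to[R]$, $b:V\to[R]$ satisfies $\pi_{\alpha\beta}(a(\alpha))=b(\beta)$ on every edge. Otherwise every labeling satisfies at most a fraction $1/(8q)$ of the edges. Let $n$ be the size of this instance.

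Introduce real variables $v_0$, $v_{\alpha,a,i}$ and $v_{\beta,b}$, for $\alpha\in U$, $\beta\in V$, $a,b\in[R]$ and $i\in[q]$. A *test* consists of a uniform edge $(\alpha,\beta)$ and an independent uniform map $\iota:[R]\to[q]$. Its $2R+1$ linear forms are

$$\sum_bv_{\beta,b}-v_0,\qquad v_{\beta,b}-\sum_{a:\pi_{\alpha\beta}(a)=b}\ \sum_iv_{\alpha,a,i}\quad(b\in[R]),\qquad v_{\alpha,a,\iota(a)}\quad(a\in[R]).$$

Take $k$ copies of the variables, sharing only $v_0$, and let $v$ be the vector of all of them. Draw an independent test for each copy. Multiply each of the resulting forms by an independent uniform element of $\{H,2H,\dots,H^2\}$, and let $\lambda(v)$ be their sum.

**Lemma 1** *(1) In the satisfiable case, there are $q^k$ zero-one vectors with $v_0=1$ such that every realization of $\lambda$ vanishes on at least a fraction $H^{-2/q}$ of them.*

*(2) In the unsatisfiable case, if $|v_0|\ge1/2$, then $\lambda(v)$ falls in any given interval of length $2k$ with probability at most $2/H$.*

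*Proof.* (1) Fix a satisfying labeling. In one copy, choose $i\in[q]$, set $v_0$ and all $v_{\alpha,a(\alpha),i}$ and $v_{\beta,b(\beta)}$ to 1, and set the other variables to 0. All forms of a test vanish unless $\iota(a(\alpha))=i$. Choosing $i$ separately in each copy gives $q^k$ vectors, and $\lambda$ vanishes on a fraction at least $(1-1/q)^k\ge H^{-2/q}$.

(2) Consider one copy with $v_0=1$, and put $\kappa=1/(2R^2q)$. Say that a test *passes* if all its forms are smaller than $\kappa$ in absolute value. Let $b(\beta)$ maximize $|v_{\beta,b}|$, and let $S_\alpha=\{a:\max_i|v_{\alpha,a,i}|\ge\kappa\}$.

If a test passes, the first form gives $|v_{\beta,b(\beta)}|\ge(1-\kappa)/R$. The double sum for $b=b(\beta)$ then has absolute value at least $1/(2R)$. It has at most $Rq$ terms, so $b(\beta)\in\pi_{\alpha\beta}(S_\alpha)$.

Labeling each $\alpha$ by a random element of $S_\alpha$ shows that the edges with this property and with $|S_\alpha|\le2q$ form a fraction at most $2q/(8q)=1/4$. On an edge with $|S_\alpha|>2q$, the last $R$ forms allow a pass with probability at most $(1-1/q)^{2q}<1/4$. Thus a test passes with probability at most $1/2$.

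Now let $|v_0|\ge1/2$ and apply this to each copy of $v/v_0$. Except with probability $2^{-k}=1/H$, some form has absolute value at least $\kappa/2$ at $v$. Condition on everything except the multiplier of that form. Then $\lambda(v)$ is uniform on $H$ values spaced at least $H\kappa/2>2k$ apart. ∎

### 3.3 CONSTRUCTION OF THE NETWORK

For $\ell=0,\dots,k$, divide $\{1,\dots,H\}$ into $2^\ell$ consecutive *blocks* of equal size. Let $B_\ell(j)$ be the block of level $\ell$ containing $j$.

**Construction**

1. Draw independent copies $\lambda_1,\dots,\lambda_H$ of $\lambda$.

2. For each block $B$, draw an independent uniform vector $n_B\in\{\pm1\}^{24k}$.

3. Rescale the input by $X=Hx_1$ and $Z=H^{-6}(x_2,\dots,x_L)$. Write $Z=(v,z_0,\dots,z_k)$, with $z_\ell\in\mathbf R^{24k}$.

4. Set $w_j=1$, $\eta=0$, and

$$t_j=X-j(1-v_0)+\lambda_j(v)+\sum_{\ell=0}^kn_{B_\ell(j)}\cdot z_\ell.\tag{3}$$

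The number of inputs is $L\le Ck(n+k)$. By Hoeffding's inequality, except with probability $2H^2e^{-3k}\le1/H$,

$$|n_B\cdot n_{B'}|\le12k\quad\text{for all distinct blocks }B,B'\text{ of the same level}.\tag{4}$$

We can write

$$t_j=X-j+\tau_j,\qquad\tau_j=m_j\cdot Z,$$

where $m_j$ is an integer vector with $|m_j|\le H^3$. Thus $u_j=(H,H^{-6}m_j)$ and $\zeta_j=-j$. Under (4) the $m_j$ are distinct, so the network is admissible provided $L\le H^\varepsilon$.

Under $Q$, the variable $X\sim N(0,H^2)$ is independent of $\tau=(\tau_j)$, and

$$\mathrm E_Q|\tau|^2\le H^{-5},\qquad\mathrm E_Q|Z|^2\le1.\tag{5}$$

Call unit $j$ *active* at $x$ if $|t_j|\le k$, and let $A(x)$ be the number of active units. Since $s'(t)\le e^{-|t|}$,

$$\sum_js'(t_j)^2\le A(x)+1.\tag{6}$$

**Lemma 2** *There is a constant $c_*>0$ such that, for all $h\in\mathbf R^H$ and all $r$,*

$$\Big\|\sum_jh_js'(t_j)\Big\|_Q^2\ge\frac{c_*|h|^2}{H},\qquad\Phi(\theta,r)\ge\frac{c_*H}{1+\mathrm E_rA}.\tag{7}$$

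*Proof.* Put $F(X)=\sum_jh_js'(X-j)$. The Fourier transform of $s'$ is $\pi\omega/\sinh\pi\omega$, which is bounded away from zero on $[-\pi,\pi]$. Plancherel's theorem gives $\int F^2dX\ge c|h|^2$.

The part of this integral outside $[-H,2H]$ is at most $He^{-2H}|h|^2$. Inside that interval, the density of $X$ is at least $c/H$. Hence $\|F\|_Q^2\ge c|h|^2/H$. Replacing $X-j$ by $t_j$ changes $F$ by at most $|h||\tau|$, so (5) gives the first inequality.

For the second, assume $J_r$ is nonsingular and restrict the maximum in (1) to the span of the functions $\partial f/\partial\zeta_j=s'(t_j)$. If $I_\zeta,J_\zeta$ are the corresponding $H\times H$ submatrices, then

$$\Phi\ge\mathrm{Tr}[I_\zeta J_\zeta^{-1}]\ge\frac{c_*}H\mathrm{Tr}[J_\zeta^{-1}]\ge\frac{c_*}{H}\cdot\frac{H^2}{\mathrm{Tr}J_\zeta}.$$

Now use (6). ∎

*Remark.* Fukumizu's reduction procedure leaves these networks unchanged once $N$ exceeds a constant times $H$. It removes a unit only if one of

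$$s(t_j)-s(\zeta_j),\qquad s(t_j),\qquad s(t_j)-s(t_l),\qquad 1-s(t_j)-s(t_l)\qquad(j\neq l)$$

has squared $Q$-norm below a constant times $1/N$. Here all four squared norms are at least $c/H$. Indeed, $|\tau|\le1/4$ with probability at least $1/2$. On this event, the third function is bounded away from zero when $|X-j|\le1$, and the other three when $X\ge2H$.

### 3.4 THE UNSATISFIABLE CASE

**Lemma 3** *For a suitable integer constant $C_1$, put $A_0=C_1Lk^3$. If the formula is unsatisfiable, then with probability at least $1-1/H$ we have $A(x)\le A_0$ for all $x\in\mathbf R^L$.*

*Proof.* We first reduce to finitely many points. The units active at $x$ define a nonempty polyhedron $\bigcap_j\{|t_j|\le k\}$. A minimal face of this polyhedron is an affine subspace defined by at most $L$ equations $t_j=\pm k$. The solution of least norm of these equations activates all the same units.

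It therefore suffices to consider the at most $(2H+1)^L$ choices of a set $S$ of at most $L$ units together with signs. Fix one choice. Let $x^*$ be its solution of least norm, or $0$ if there is none. The coordinates $v,z_\ell$ below are those of $x^*$.

For a set of units $T\supseteq S$, let $\mathcal F_T$ be generated by the $\lambda_j$ with $j\in T$ and the $n_B$ with $B\cap T\ne\emptyset$. It determines $x^*$ and which units of $T$ are active there. We claim that

$$\mathrm E\big[\#\{j\notin T:\ j\text{ is active at }x^*\}\ \big|\ \mathcal F_T\big]\le5k(k|T|+1).\tag{8}$$

If $|v_0|\ge1/2$, Lemma 1(2) applies to each $\lambda_j$ with $j\notin T$, and the left side is at most 2.

Suppose $|v_0|<1/2$. The complement of $T$ is the disjoint union of at most $k|T|+1$ maximal blocks. Within one such block $B$,

$$t_j(x^*)=\rho_B-j(1-v_0)+\omega_j.$$

Here $\rho_B$ is determined by $\mathcal F_T$, and $\omega_j$ consists of $\lambda_j(v)$ and the terms of (3) from blocks contained in $B$. The conditional law of $\omega_j$ is the same for all $j\in B$. For each fixed $\omega$, at most $4k+1$ integers $j$ satisfy $|\rho_B-j(1-v_0)+\omega|\le k$. Integrating against the common law bounds the expected number of active units in $B$ by $5k$. This proves (8).

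Let $Y$ count the active units outside $S$. Put $p=3Lk$ and $\mu=5k(k(L+p)+1)$. The falling factorial $Y(Y-1)\cdots(Y-p+1)$ counts ordered tuples $(j_1,\dots,j_p)$ of distinct active units outside $S$. Sum over the last index using (8) with $T=S\cup\{j_1,\dots,j_{p-1}\}$, and repeat. This gives

$$\mathrm E[Y(Y-1)\cdots(Y-p+1)]\le\mu^p,\qquad\text{so}\qquad\Pr(Y\ge p+2\mu)\le2^{-p}.$$

Finally, $(2H+1)^L2^{-p}\le1/H$ and $L+p+2\mu\le C_1Lk^3$. ∎

### 3.5 THE SATISFIABLE CASE

We must now estimate every direction in $\mathcal T$ accurately. The next lemma separates the contributions of different units. Let $\mathcal G$ be the span of $s(t)$, $s'(t)$, $ts'(t)$ and $1_{t>0}$. For $\varphi\in\mathcal G$, let $|\varphi|$ be the norm of its coefficient vector.

**Lemma 4** *There is an absolute constant $C_2\ge1$ with the following property. Let $\xi_j$ be at most $H$ jointly normal standard variables whose pairwise correlations are at most $1/2$ in absolute value. Let the $\varphi_j$ be bounded measurable functions, with $\varphi_j\in\mathcal G$ for $j\in S$. Then, for every constant $a_0$,*

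$$\mathrm E\Big(a_0+\sum_j\varphi_j(C_2k\xi_j)\Big)^2\ge\frac ck\sum_{j\in S}|\varphi_j|^2.$$

*Proof.* Expand each summand in orthonormal Hermite polynomials. Different degrees are orthogonal. In degree $p$, the Gram matrix is the entrywise $p$th power of the correlation matrix. For $p>k$ its off-diagonal absolute row sums are at most $H2^{-p}\le1/2$. The expectation is therefore at least

$$\frac12\sum_j\|\varphi_j(C_2k\,\cdot)-P_j\|^2,$$

where $\|\cdot\|$ is the standard Gaussian $L^2$ norm and $P_j$ is the projection of $\varphi_j(C_2k\,\cdot)$ on polynomials of degree at most $k$.

Fix $j\in S$ and drop the index. We have $\|P\|\le2|\varphi|$. The Hermite expansion gives $\|P'\|\le\sqrt k\|P\|$ and $\|P''\|\le k\|P\|$. Hence $\sup_{[-1,1]}|P'|\le C'k|\varphi|$ with $C'$ absolute, and

$$|P(t/(C_2k))-P(0)|\le C'|\varphi|/C_2\qquad(|t|\le1).$$

The four generators of $\mathcal G$ are linearly independent modulo constants on $[-1,1]$. Indeed, in a relation among them, continuity removes $1_{t>0}$. The relation then extends analytically to $\mathbf R$. The limits at $\pm\infty$ remove $s$ and the constant, and $s'>0$ removes the rest.

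Consequently $\varphi$ has distance at least $c|\varphi|$ from the constants in $L^2[-1,1]$. For $C_2$ large enough,

$$\int_{-1}^1\big(\varphi(t)-P(t/(C_2k))\big)^2dt\ge c|\varphi|^2.$$

A change of variable gives $\|\varphi(C_2k\,\cdot)-P\|^2\ge c|\varphi|^2/k$. ∎

**Lemma 5** *If the formula is satisfiable and (4) holds, there is a finite normal mixture $r$ with $\Phi(\theta,r)\le Ck^4H^{2/q}$. Its means and covariance matrices, and $J_r^{-1}$, have norm at most $H^{40}$.*

*Proof.* The functions $1$, $t_j$ and the coordinates of $Z$ span the affine functions of $x$. Thus every $g\in\mathcal T$ has the form

$$g=g_0+\sum_j(\gamma_j\cdot Z)s'(t_j),\qquad g_0=a_0+\sum_j\big[a_{j1}s(t_j)+a_{j2}s'(t_j)+a_{j3}t_js'(t_j)\big].$$

Let $a\in\mathbf R^{3H+1}$ be the coefficient vector of $g_0$, so that $|g_0|\le\|a\|_1$ everywhere. Put

$$W_B=\sum_{j\in B}a_{j1},\qquad\Psi^2=|a|^2+\sum_BW_B^2,\qquad\Gamma=\sum_j|\gamma_j|.$$

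We allow degenerate normal components until the end of the proof. Coordinates not mentioned are set to zero.

*Step 1: measuring $\Psi$.* We use three kinds of distributions.

(a) Choose $v$ uniformly from the $q^k$ vectors of Lemma 1(1), and let $z_k$ have independent centered normal entries of variance $(C_2k)^2/(24k)$. Then $t_j=\lambda_j(v)+C_2k\xi_j$, and by (4) the $\xi_j$ satisfy the hypothesis of Lemma 4. Apply that lemma with $S=\{j:\lambda_j(v)=0\}$ and average over $v$:

$$\mathrm Eg_0^2\ge\frac ck\,H^{-2/q}\,(|a|^2-a_0^2).$$

(b) For a level $\ell\in\{0,\dots,k\}$, let $z_\ell$ have independent centered normal entries of variance $H^{16}/(24k)$. Then $t_j=-j+H^8\xi_B$ with $B=B_\ell(j)$, and the $\xi_B$ again satisfy the hypothesis of Lemma 4.

The density of $t_j$ is at most $H^{-8}$. So each of $s(t_j)-1_{\xi_B>0}$, $s'(t_j)$ and $t_js'(t_j)$ has second moment at most $CH^{-7}$. Thus $g_0$ is within $H^{-3}\|a\|_1$ in $L^2$ of $a_0+\sum_BW_B1_{\xi_B>0}$, where the sum is over level $\ell$. Lemma 4 gives

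$$\frac ck\sum_{B\text{ of level }\ell}W_B^2\le\mathrm Eg_0^2+H^{-6}\|a\|_1^2.$$

(c) At the point $X=-H$, we have $|g_0-a_0|\le H^{-3}\|a\|_1$.

Let $r_0$ be the equal mixture of these $k+3$ distributions. Add the resulting bounds on the parts of $\Psi^2$. The error terms are absorbed using $\|a\|_1^2\le(3H+1)\Psi^2$, and we obtain

$$\Psi\le CkH^{1/q}\|g_0\|_{r_0},\qquad\|a\|_1\le H^2\|g_0\|_{r_0}.\tag{9}$$

Also $\mathrm E_{r_0}|Z|^2\le H^{16}$.

*Step 2: measuring $\Gamma$.* For each $j$, let $r_{1j}$ be given by $Z\sim N(0,H^{24}I_{L-1})$ and $X=j-m_j\cdot Z$. Then $t_j=0$, so the term $(\gamma_j\cdot Z)s'(t_j)$ has norm $H^{12}|\gamma_j|/4$.

For $l\ne j$, the vector $m_l-m_j$ is a nonzero integer vector. Hence $t_l$ is normal with standard deviation at least $H^{12}$, and $\mathrm E\,s'(t_l)^4\le H^{-12}$. By Hölder's inequality, $(\gamma_l\cdot Z)s'(t_l)$ has norm at most $2H^9|\gamma_l|$. Therefore

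$$H^{12}|\gamma_j|/4\le\|g\|_{r_{1j}}+\|a\|_1+2H^9\Gamma.$$

Let $r_1$ be the equal mixture of the $r_{1j}$. Summing over $j$, absorbing the last term and using (9) gives

$$\Gamma\le8H^{-9}\big(\|g\|_{r_1}+\|g_0\|_{r_0}\big).$$

It follows that

$$\|g-g_0\|_{r_0}\le H^8\Gamma\le\tfrac12\big(\|g\|_{r_1}+\|g_0\|_{r_0}\big),$$

so $\|g_0\|_{r_0}\le2\|g\|_{r_0}+\|g\|_{r_1}$. For $r=(r_0+r_1)/2$ we conclude that

$$\Psi\le CkH^{1/q}\|g\|_r,\qquad\|a\|_1\le CH^2\|g\|_r,\qquad\Gamma\le\|g\|_r.\tag{10}$$

If $g=h\cdot\nabla_\theta f$, comparing coefficients gives $|h|\le3H\|a\|_1+\Gamma\le H^4\|g\|_r$. Thus $J_r$ is nonsingular and $\|J_r^{-1}\|\le H^8$.

*Step 3: evaluating the criterion.* Recall that $t_j=X-j+\tau_j$. Each of

$$|s(t_j)-1_{j\le X}|,\qquad s'(t_j),\qquad|t_j|s'(t_j)$$

is at most $\min\{1,e^{-(|X-j|-|\tau|)/2}\}$. The sum of this bound over $j$ is at most $C(1+|\tau|)$.

The set of units with $j\le X$ is a disjoint union of at most $k$ blocks, so $|\sum_{j\le X}a_{j1}|\le k\Psi$. Hence, at every $x$,

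$$|g(x)|\le C(k+|\tau|)\Psi+|Z|\Gamma.$$

Together with (1), (5) and (10), this gives $\Phi(\theta,r)\le Ck^4H^{2/q}$.

In the original coordinates, all means and covariance matrices have norm at most $H^{37}$. Adding a sufficiently small multiple of the identity to each covariance matrix changes $J_r$ arbitrarily little. So the components can be made nondegenerate. ∎

*Proof of Theorem 1.* Let $H$ be the least power of two above both $n^{3/\varepsilon}$ and a large constant. Then $L\le A_0\le H^{\varepsilon/2}$, and the construction takes polynomial time. Its exceptional events have total probability at most $2/H$.

In the satisfiable case, Lemma 5 gives $\Phi\le Ck^4H^{\varepsilon/2}\le H^\varepsilon$. In the unsatisfiable case, Lemmas 2 and 3 give $\Phi\ge c_*H/(A_0+1)\ge H^{1-\varepsilon}$ for every $r$.

The gap is $H^{1-2\varepsilon}$, while $d\le4H^{1+\varepsilon}$. Taking $\varepsilon$ small in terms of $\delta$ proves the last assertion. ∎

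## 4 ACTIVE LEARNING IN POLYNOMIAL TIME

A method might produce good inputs without ever computing $\Phi^*$. We now exclude this possibility too.

### 4.1 SAMPLING FROM A TRAINING DISTRIBUTION

A *sampler* is a randomized polynomial-time algorithm that receives $\theta$ and outputs a rational point $x$. Let $r_\theta$ be the law of its output. No parametric form is assumed for $r_\theta$.

**Theorem 2** *(1) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every sampler has $\Phi(\theta,r_\theta)\ge H^{1-\varepsilon}$ on infinitely many favorable networks.*

*(2) Suppose that, for some $\delta>0$, 3SAT on formulas of length $m$ has no bounded-error randomized algorithm with running time $2^{O(m^\delta)}$. Then there is $D=D(\delta,\varepsilon)$ such that every sampler has $\Phi(\theta,r_\theta)\ge d/(\log H)^D$ on infinitely many favorable networks.*

On the networks in part (2), the sampler gains at most a power of $\log H$ over passive learning, although a gain of $H^{1-\varepsilon}$ is available.

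*Proof.* Given a formula, construct $\theta$ and run the sampler $H^2$ times. Accept if some output satisfies $A(x)>A_0$, which can be checked in rational arithmetic. By Lemma 3, an unsatisfiable formula is accepted with probability at most $1/H$.

If $\Phi(\theta,r_\theta)<c_*H/(A_0+2)$, then (7) gives $\mathrm EA>A_0+1$. Since $A\le H$, each run satisfies $A(x)>A_0$ with probability at least $1/H$. The procedure then accepts with probability at least $1-e^{-H}$.

For (1), choose $H$ as in Theorem 1, so that $H^{1-\varepsilon}\le c_*H/(A_0+2)$. If the conclusion failed, the procedure would accept all sufficiently large satisfiable instances with high probability. This would put 3SAT in BPP.

For (2), choose $k=\lceil m^\delta\rceil$. Now $n$, $L$ and $A_0$ are bounded by fixed powers of $k$. Lemma 5 still gives favorable networks, and $d/(\log H)^D\le c_*H/(A_0+2)$ for a suitable $D$. If the conclusion failed, the procedure would decide 3SAT in time $H^{O(1)}=2^{O(m^\delta)}$. ∎

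### 4.2 SEQUENTIAL METHODS WITH ARBITRARY ESTIMATORS

We finally show that the gap appears in the actual squared error. Fix a rational $\sigma>0$. A learner is given $\theta$ and told that the true parameter $\theta'$ satisfies $\|\theta'-\theta\|_\infty\le N^{-1/3}$. It makes $N$ queries and returns any function $\hat f$. Its *local risk* is

$$\mathcal R(\theta)=\sup_{\|\theta'-\theta\|_\infty\le N^{-1/3}}\mathrm E_{\theta'}\|\hat f-f(\cdot;\theta')\|_Q^2.$$

We say that the learner *queries efficiently* if it computes each query in randomized time polynomial in $H$ and $N$, from $\theta$ and polynomially many digits of the earlier responses. The computation of $\hat f$ is unrestricted.

**Theorem 3** *There is an absolute constant $b_0$ such that the following holds for every fixed integer $b\ge b_0$ and $N=H^b$.*

*(1) For every favorable network with $H$ sufficiently large, some learner using independent queries has $\mathcal R(\theta)\le2\sigma^2H^\varepsilon/N$.*

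*(2) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every learner that queries efficiently has $\mathcal R(\theta)\ge\sigma^2H^{1-\varepsilon}/N$ on infinitely many favorable networks.*

*Proof.* (1) Draw the inputs from the mixture $r$ in the definition of a favorable network. With gradients taken at $\theta$, put

$$\hat h=\frac1NJ_r^{-1}\sum_{\nu=1}^N\nabla_\theta f(x^{(\nu)})\big(y^{(\nu)}-f(x^{(\nu)};\theta)\big),\qquad\hat f=f(\cdot;\theta)+\hat h\cdot\nabla_\theta f.$$

Write $G=f(\cdot;\theta')-f(\cdot;\theta)=(\theta'-\theta)\cdot\nabla_\theta f+\rho$. Taylor's theorem gives

$$|G(x)|\le H^{O(1)}N^{-1/3}(1+|x|),\qquad|\rho(x)|\le H^{O(1)}N^{-2/3}(1+|x|)^2.$$

Moreover $|\nabla_\theta f|\le H^{O(1)}(1+|x|)$. The norm of $J_r^{-1}$ and the fourth moments of $|x|$ under $r$ and $Q$ are $H^{O(1)}$. All these exponents are absolute.

The bias of $\hat f$ is $\nabla_\theta f^TJ_r^{-1}\mathrm E_r[\rho\nabla_\theta f]-\rho$, whose squared $Q$-norm is at most $H^{O(1)}N^{-4/3}$. The integrated variance is at most

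$$\frac1N\mathrm{Tr}\Big[IJ_r^{-1}\,\mathrm E_r\big[(\sigma^2+G^2)\nabla_\theta f\nabla_\theta f^T\big]J_r^{-1}\Big]\le\frac{\sigma^2\Phi(\theta,r)}N+H^{O(1)}N^{-5/3}.$$

The claim follows for a sufficiently large $b_0\ge4$.

(2) We use Assouad's method on a network constructed as in Theorem 1. Let $\Delta$ be the largest number of the form $2^i$, $i\in\mathbf Z$, such that

$$\Delta^2\le\frac{\sigma^2H}{16N(A_0+2)}.$$

For large $H$ we have $\Delta\le N^{-1/3}$. For $\omega\in\{\pm1\}^H$, let $f_\omega$ be the network with biases $\zeta_j+\Delta\omega_j$, and let $P_\omega$ be the law of the queries and responses. Choose $\omega$ uniformly. Let $\mathcal E$ be the event that some query has $A(x)>A_0$. Both $A$ and $t_j$ still refer to $\theta$.

Suppose that $\Pr(\mathcal E)\le1/H$. Then each query has $\mathrm EA\le A_0+1$. Let $\omega^j$ be $\omega$ with its $j$th sign reversed. This reversal changes the mean response by at most $4\Delta s'(t_j)$, because $|(\log s')'|\le1$. The chain rule for Kullback–Leibler divergence and (6) give

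$$\frac1H\sum_j\mathrm E_\omega\,\mathrm{KL}(P_\omega\|P_{\omega^j})\le\frac{8\Delta^2N(A_0+2)}{\sigma^2H}\le\frac12.$$

By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$. Every estimator of $\omega$ therefore makes at least $H/4$ sign errors in expectation.

Next,

$$f_\omega-f_{\omega'}=\Delta\sum_j(\omega_j-\omega'_j)\psi(t_j),\qquad\psi(t)=\frac{s(t+\Delta)-s(t-\Delta)}{2\Delta}=s'(t)+O(\Delta^2),$$

uniformly in $t$. Since $H\Delta^2\to0$, the first inequality in (7) yields

$$\|f_\omega-f_{\omega'}\|_Q^2\ge c\Delta^2|\omega-\omega'|^2/H.$$

Replacing $\hat f$ by the nearest $f_{\hat\omega}$ at most doubles its distance from $f_\omega$. Thus

$$\mathcal R(\theta)\ge c\Delta^2\ge\sigma^2H^{1-\varepsilon}/N.$$

If the conclusion of (2) failed, we would therefore have $\Pr(\mathcal E)>1/H$ for all sufficiently large favorable networks from the construction. The query process can be simulated in polynomial time to total variation error $H^{-2}$: we choose $\omega$ ourselves and generate the required digits of the normal responses.

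Repeat the simulation $H^2$ times, and accept if $\mathcal E$ occurs. Satisfiable formulas are accepted with high probability. By Lemma 3, unsatisfiable ones are accepted with probability at most $1/H$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

## 5 CONCLUSION

We have determined the worst-case approximability of Fukumizu's criterion up to a factor $d^\varepsilon$. Passive learning is within a factor $d$ of the optimum, and no polynomial-time method guarantees $d^{1-\varepsilon}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The obstacle remains with a standard normal environment, a nonsingular information matrix, an accurate initial estimate, and sequential queries.

The hard networks have weights of order $H$ and nearly parallel hidden weight vectors, and their useful inputs lie at a polynomial distance from the bulk of $Q$. Our results do not settle whether a better approximation is possible when the weights are bounded by a constant.

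### References

Z. Allen-Zhu, Y. Li, A. Singh, & Y. Wang. (2021) Near-optimal discrete optimization for experimental design: a regret minimization approach. *Mathematical Programming* 186.

S. Arora, C. Lund, R. Motwani, M. Sudan, & M. Szegedy. (1998) Proof verification and the hardness of approximation problems. *J. ACM* 45(3).

J. Ash, S. Goel, A. Krishnamurthy, & S. Kakade. (2021) Gone fishing: neural active learning with Fisher embeddings. *Advances in Neural Information Processing Systems 34*.

K. Chaudhuri, S. Kakade, P. Netrapalli, & S. Sanghavi. (2015) Convergence rates of active learning for maximum likelihood estimation. *Advances in Neural Information Processing Systems 28*.

D. A. Cohn. (1994) Neural network exploration using optimal experiment design. *Advances in Neural Information Processing Systems 6*.

C. Dwork, M. Naor, T. Pitassi, & G. Rothblum. (2010) Differential privacy under continual observation. *Proc. 42nd ACM Symp. Theory of Computing*.

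U. Feige & J. Kilian. (1998) Zero knowledge and the chromatic number. *J. Computer and System Sciences* 57(2).

U. Feige & D. Reichman. (2006) On the hardness of approximating Max-Satisfy. *Information Processing Letters* 97(1).

K. Fukumizu. (1996a) Active learning in multilayer perceptrons. *Advances in Neural Information Processing Systems 8*, 295-301.

K. Fukumizu. (1996b) A regularity condition of the information matrix of a multilayer perceptron network. *Neural Networks* 9(5).

V. Guruswami & P. Raghavendra. (2009) Hardness of learning halfspaces with noise. *SIAM J. Computing* 39(2).

H. Hotelling. (1944) Some improvements in weighing and other experimental techniques. *Annals of Mathematical Statistics* 15(3).

D. MacKay. (1992) Information-based objective functions for active data selection. *Neural Computation* 4(4).

A. Nikolov, M. Singh, & U. Tantipongpipat. (2022) Proportional volume sampling and approximation algorithms for A-optimal design. *Mathematics of Operations Research* 47(2).

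S. Oymak & M. Soltanolkotabi. (2020) Toward moderate overparameterization: global convergence guarantees for training shallow neural networks. *IEEE J. Selected Areas in Information Theory* 1(1).

R. Raz. (1998) A parallel repetition theorem. *SIAM J. Computing* 27(3).

J. Sourati, M. Akcakaya, T. K. Leen, D. Erdogmus, & J. G. Dy. (2017) Asymptotic analysis of objectives based on Fisher information in active learning. *J. Machine Learning Research* 18.
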